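\documentclass[pra,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,hyperref}

\begin{document}

\title{Limit cycle of the single-pattern mean-field open quantum Hopfield network:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the limit cycle theorem of Rotondo \emph{et al.} for the mean-field equations of the open quantum Hopfield network with one stored pattern. If the temperature $T$ and the transverse field $\Omega$ satisfy $(1+8\Omega^2)^{-1}\le T<2/3$, there is exactly one periodic orbit. It surrounds the origin, is stable, and attracts every non-zero solution. The proof follows the square root of an energy from one turning point to the next, and shows that the amount lost is a single integral that increases with the amplitude. It needs neither Li\'enard's theorem nor the theorems of Poincar\'e--Bendixson and Bendixson--Dulac.
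\end{abstract}

\maketitle

\section{Introduction}

Neural networks (NNs) can store information in the attractors of their dynamics. The standard example is the Hopfield model \cite{Hopfield}, in which binary spins relax at low temperature towards one of a set of prescribed patterns \cite{Amit}.

Rotondo, Marcuzzi, Garrahan, Lesanovsky and M\"uller \cite{Rotondo} formulated this model as an open quantum system, in which thermal spin flips at temperature $T$ compete with a transverse field $\Omega$. They found a phase where the overlap with a stored pattern oscillates indefinitely. Their rigorous result concerns the mean-field equations for one pattern: if $(1+8\Omega^2)^{-1}<T<2/3$, there is a unique and stable limit cycle (LC) around the origin.

Their proof, like that for a related Curie--Weiss model \cite{DaiPra}, is a reduction to Li\'enard's theorem \cite{Lienard,LS}, which carries all of the difficulty. The classical proof of that theorem cuts an orbit into several arcs and compares energies on each arc separately. The shortest alternatives known to us use the divergence of the vector field, following Sansone \cite{Sansone,CXZ} or Cherkas (see \cite{GG}). They show that there is at most one cycle, and leave existence and global attraction to the Poincar\'e--Bendixson theorem.

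Here we prove the full statement of Ref.~\cite{Rotondo} using only one-variable calculus and the basic existence, uniqueness and smooth dependence theorem for differential equations. We combine Li\'enard's energy balance over half an oscillation with the weight that Cherkas used for the van der Pol equation. With this weight the balance is monotone point by point, and existence, uniqueness and stability all follow from the convergence of a bounded monotone sequence. The whole proof is in Secs.~\ref{sec:osc} and \ref{sec:lc}.

\section{Methods}

\subsection{The network and its mean-field equations}

The NN of Ref.~\cite{Rotondo} consists of $N$ quantum spins. One pattern $\xi_i=\pm1$ is stored in the local fields $\Delta E_i=N^{-1}\sum_{j\ne i}\xi_i\xi_j\sigma_j^z$. The state obeys a Lindblad equation with Hamiltonian $\Omega\sum_i\sigma_i^x$ and jumps $\sigma_i^\pm$ at the rates $(1\pm\tanh\beta\Delta E_i)/2$, where $\beta=1/T>0$. Write $x=m^z$ and $y=m^y$ for the overlaps $m^\alpha=N^{-1}\sum_i\xi_i\langle\sigma_i^\alpha\rangle$. The mean-field equations are
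\begin{equation}
\dot x=2\Omega y-x+\tanh\beta x,\qquad \dot y=-2\Omega x-\tfrac12\,y .
\label{mf}
\end{equation}
All our statements, like the theorem of Ref.~\cite{Rotondo}, are about Eqs.~\eqref{mf}. For their validity as $N\to\infty$, see Ref.~\cite{Fiorelli}. We take $\Omega>0$, since its sign can be absorbed into $y$. Except in Sec.~\ref{sec:beyond} we assume
\begin{equation}
\tfrac32<\beta\le 1+8\Omega^2 ,
\label{range}
\end{equation}
which is the region of Ref.~\cite{Rotondo} together with one of its boundary curves.

\subsection{Reduction to an oscillator}
\label{sec:osc}

Since $2x\tanh\beta x\le 1+x^2$, we have
\begin{equation}
\frac{d}{dt}(x^2+y^2)=2x\tanh\beta x-2x^2-y^2\le 1-(x^2+y^2).
\label{bounded}
\end{equation}
Every solution therefore exists and is bounded for $t\ge0$.

We now replace $y$ by the velocity $v=\dot x$. This is a smooth change of coordinates of the whole plane which fixes the origin. As in Ref.~\cite{Rotondo}, differentiating the first of Eqs.~\eqref{mf} gives
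\begin{equation}
\dot v=-f(x)\,v-g(x),\qquad
f(x)=\frac32-\frac{\beta}{\cosh^2\beta x},\qquad
g(x)=\frac{(1+8\Omega^2)x-\tanh\beta x}{2}.
\label{osc}
\end{equation}
The dynamics is symmetric under $(x,v)\mapsto(-x,-v)$. By \eqref{range}, $g$ has the sign of $x$, so the origin is the only stationary point. The friction $f$ has the sign of $|x|-a$, where $a>0$ is defined by $\cosh^2\beta a=2\beta/3$.

We measure the energy from the point where the friction changes sign:
\begin{equation}
U(x)=2\int_a^x g(s)\,ds,\qquad E=v^2+U(x),\qquad \dot E=-2f(x)\,v^2 .
\label{energy}
\end{equation}
The function $U$ is even and strictly increasing in $|x|$. Hence
\begin{equation}
f(x)\ \text{and}\ U(x)\ \text{both have the sign of}\ |x|-a .
\label{sign}
\end{equation}

\section{Results}

\subsection{The limit cycle}
\label{sec:lc}

Periodic orbits are understood to be non-constant. We call one \emph{stable} if, for any neighbourhood of it, all solutions that start close enough to the orbit stay in that neighbourhood for $t\ge0$.

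\medskip
\noindent\textbf{Theorem.} \emph{If $(1+8\Omega^2)^{-1}\le T<2/3$, Eqs.~\eqref{mf} have exactly one periodic orbit. It surrounds the origin and is stable, and every non-zero solution approaches it as $t\to\infty$.}
\medskip

\emph{(i) The motion consists of swings.} Along a non-zero solution, $v$ vanishes at arbitrarily late times. Otherwise $x$ would be eventually monotone and, being bounded, would converge. So would $y$, because $\dot y+y/2=-2\Omega x$. The limit would be a stationary point, hence the origin. This is impossible, since the origin is the strict minimum of $E$ and $\dot E\ge0$ near it.

At a zero of $v$ we have $x\ne0$, and $\dot v=-g(x)$ has the sign of $-x$. The solution starting at $(-A,0)$, with $A>0$, therefore moves through $v>0$ until it stops at a point $(P(A),0)$ with $P(A)>0$. We call this arc the \emph{swing} of amplitude $A$, and write it as a graph $v=v_A(x)$. By symmetry, every non-zero solution is, from its first stop onwards, a chain of swings and reflected swings with amplitudes $A,P(A),P^2(A),\dots$

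Both ends of a swing are simple zeros of $v(t)$. By the implicit function theorem its duration, and with it the arc and $P(A)$, depend smoothly on $A$. Different swings cannot meet, by uniqueness of solutions, so
\begin{equation}
A<B\quad\Longrightarrow\quad P(A)<P(B)\quad\text{and}\quad v_A<v_B\ \text{ on }[-A,P(A)].
\label{nested}
\end{equation}
Moreover, small swings grow:
\begin{equation}
P(A)>A\qquad\text{for }0<A\le a .
\label{small}
\end{equation}
Indeed, a swing with $P(A)\le A\le a$ would lie in $|x|\le a$ and so gain energy, although $U(P(A))\le U(A)$.

\emph{(ii) Larger swings lose more of $\sqrt E$.} Let $A>a$, so that $P(A)>P(a)>a$. Then $E>0$ on the whole swing: for $|x|>a$ we have $U>0$, and across $[-a,a]$ the energy increases from $v_A(-a)^2>0$. Since $dE/dx=-2fv$, the loss of $\sqrt E$ over the swing is
\begin{equation}
D(A):=\sqrt{U(A)}-\sqrt{U(P(A))}=\int_{-A}^{P(A)}\frac{f\,v_A}{\sqrt{v_A^2+U}}\;dx .
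\label{loss}
\end{equation}
By \eqref{sign}, wherever $v^2+U>0$,
\begin{equation}
\frac{\partial}{\partial v}\,\frac{f\,v}{\sqrt{v^2+U}}=\frac{f\,U}{(v^2+U)^{3/2}}\ge0 .
\label{key}
\end{equation}
Now increase $A$. By \eqref{nested} and \eqref{key}, the integrand in \eqref{loss} does not decrease at any point. The range of integration gains two intervals in $|x|>a$, inside which the integrand is positive. Thus $D$ is strictly increasing on $(a,\infty)$.

\emph{(iii) All amplitudes converge to one value.} For any $A>0$ the sequence $P^n(A)$ is monotone by \eqref{nested}. It is bounded above by \eqref{bounded}, and stays at or above $\min(A,a)$ by \eqref{nested} and \eqref{small}. It therefore converges to a fixed point of $P$. Every fixed point exceeds $a$ and is a zero of $D$, so there is exactly one, $A_*$.

The swing of amplitude $A_*$ and its reflection form a periodic orbit $\mathcal C$ around the origin. Since swings depend continuously on their amplitude, every non-zero solution approaches $\mathcal C$. In particular, there is no other periodic orbit. Finally, a solution starting near $\mathcal C$ follows it to a stop with amplitude near $A_*$, and all later amplitudes lie between that one and $A_*$. Hence $\mathcal C$ is stable, and the theorem is proved. \hfill$\square$

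\medskip
The next two subsections draw further consequences from the same computation. They are not needed for the theorem.

\subsection{Rate of approach}

Under \eqref{range} the LC is hyperbolic. More precisely, the derivative of its full return map $P\circ P$ obeys
\begin{equation}
P'(A_*)^2\le\exp\left(-\frac{2c}{(1+2\Omega)^3}\right),\qquad c=\int_{-a}^{a}fU\,dx>0 .
\label{rate}
\end{equation}
To see this, take $a<A<B$ and put $\delta=\sqrt{v_B^2+U}-\sqrt{v_A^2+U}>0$ on $[-A,P(A)]$. At each interior point, Eq.~\eqref{key} and Cauchy's mean value theorem give a $w\in(v_A,v_B)$ with
\begin{equation}
\frac{1}{\delta}\frac{d\delta}{dx}=-\frac{fU}{w\,(w^2+U)}\le0 .
\end{equation}
On $[-a,a]$ the denominator is at most $M^3$, where $M=\max v_B$. The larger swing loses energy on $[-B,-A]$ and on $[P(A),P(B)]$, so
\begin{equation}
\sqrt{U(P(B))}-\sqrt{U(P(A))}\le\delta(P(A))\le e^{-c/M^3}\delta(-A)\le e^{-c/M^3}\left(\sqrt{U(B)}-\sqrt{U(A)}\right).
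\end{equation}
Set $A=A_*$, divide by $B-A_*$ and let $B\downarrow A_*$. Since $U'(A_*)>0$, we get $0\le P'(A_*)\le e^{-c/M^3}$, where $M$ is now the largest speed on $\mathcal C$. By \eqref{bounded}, $\mathcal C$ lies in the disc $x^2+y^2\le1$, where $|v|\le1+2\Omega$. This proves \eqref{rate}.

\subsection{Beyond the Li\'enard region}
\label{sec:beyond}

For $\beta>1+8\Omega^2$ there are two further stationary points, and Li\'enard's theorem does not apply. Replace \eqref{range} by the conditions $\beta>3/2$ and $U(0)<0$, that is,
\begin{equation}
T<\frac23,\qquad 1+8\Omega^2>\frac{2\ln\cosh\beta a}{\beta a^2}.
\label{wider}
\end{equation}
This region is strictly larger, because $2\ln\cosh u<u^2$ for $u>0$. We claim that under \eqref{wider} there is still exactly one periodic orbit, that it is stable, and that it attracts every solution which enters the set $E>0$.

The ratio $g(x)/x$ increases on $x>0$, so $g$ changes sign there at most once, from negative to positive. Together with $U(0)<0=U(a)$, this gives $g>0$ on $[a,\infty)$ and shows that \eqref{sign} still holds. In particular, all stationary points have $E<0$. By \eqref{energy},
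\begin{equation}
\dot E+2fE=2fU\ge0 ,
\end{equation}
with equality only at $|x|=a$. Thus $E$ stays positive once it is positive, and the solution starting at $(-a,0)$ has $E>0$ for all $t>0$. A solution with $E>0$ cannot converge to a stationary point. It can stop only at $|x|>a$, where $g$ has the sign of $x$. The construction in step (i) therefore gives a continuous map $P:[a,\infty)\to(a,\infty)$ satisfying \eqref{nested}, and steps (ii) and (iii) apply to these amplitudes unchanged. Lastly, a periodic orbit that never entered $E>0$ would lie in $|x|\le a$ and gain energy over a period, which is impossible. This proves the claim.

At $T=0.15$, for example, the threshold for $\Omega$ drops from about $0.84$ in \eqref{range} to about $0.73$ in \eqref{wider}. The LC at $\Omega=0.8$ that is shown numerically in Fig.~3 of Ref.~\cite{Rotondo} lies between the two.

\section{Discussion}

The use of an energy balance that is monotone in the amplitude goes back to Li\'enard \cite{Lienard} and to Levinson and Smith \cite{LS}; see Ref.~\cite{SV} for the history. The obstacle is that a faster orbit loses more energy where $f>0$, but also gains more where $f<0$. The classical proof deals with this by passing to the coordinate $v+\int_0^xf$, splitting the orbit into arcs, and changing the variable of integration from arc to arc. A separate estimate at large amplitude then gives existence. In Eq.~\eqref{loss} the obstacle is absent, because $v/\sqrt{v^2+U}$ increases with $v$ where $f>0$ and decreases where $f<0$. The estimate at large amplitude is replaced by the single line \eqref{bounded}.

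The choice of zero for the energy is also not new. Equality of the potential at the two zeros of $f$ is a hypothesis of one of the theorems in Ref.~\cite{LS}. Chen, Xiao and Zhang \cite{CXZ}, building on Sansone \cite{Sansone}, use the same $E$ and the sign property \eqref{sign} to show that $\oint f\,dt>0$ on every cycle. They then apply the divergence criterion for stability, and exclude a second cycle by the Poincar\'e--Bendixson theorem. Closest to our computation is the argument for the van der Pol equation attributed to Cherkas (Ref.~\cite{GG}, Remark~3.6), which applies the Bendixson--Dulac theorem for multiply connected regions with the weight $E^{-1/2}$. Indeed, the right-hand side of \eqref{key} is minus the divergence of the vector field multiplied by this weight. Our contribution is to read that expression as a direct comparison between two swings, whether or not they belong to closed orbits. This removes the need for Green's formula, the Jordan curve theorem, the divergence criterion and Poincar\'e--Bendixson theory.

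We have used two features of the model: the bound \eqref{bounded}, and the fact that $f$ changes sign only at $\pm a$. The argument is therefore not a proof of Li\'enard's theorem in its general form.

\section{Conclusions}

For one stored pattern and $(1+8\Omega^2)^{-1}\le T<2/3$, we derived the existence, uniqueness and stability of the mean-field LC, and its attraction of all non-zero solutions, from the monotonicity of one integral. The same computation bounds the rate of approach, and gives a unique stable cycle in the larger region \eqref{wider}. It does not address the coexistence of a cycle with stable retrieval states, or the selection among several patterns, both of which were observed numerically in Ref.~\cite{Rotondo}.

\end{document}
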